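\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\smin}{s_{\min}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\far}{\mathrm{far}}
\DeclareMathOperator{\tr}{tr}
\title{The Least Singular Value of Gaussian Bandit Designs:\\A Three-Arm Transition and an Extremal Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
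\begin{document}
\maketitle

\begin{abstract}
A policy that keeps one of $K$ Gaussian candidates in each round cannot change the limiting spectral distribution of its design. We ask how nearly singular it can make that design after $d$ rounds in dimension $d$. For fixed $K$, the smallest attainable order of the least singular value is exactly $d^{-\max\{1,m_K/2\}}$, where $m_K$ is the expected maximum of $K$ squared standard normal variables. With two arms, every causal policy therefore has a condition number of the Gaussian order $d$. With three arms, the order can be $d^{1/2+\sqrt3/\pi}$ and no larger. For linear-score policies, the transition occurs between five and six arms. The worst-case small-ball probability is determined up to constants in every dimension, and no policy improves on the Gaussian order. For $K\geq3$, we also solve the control problem at the level of distributions. Greedy selection is asymptotically optimal at all thresholds simultaneously, and its limit law is an explicit multiple of an infinite product of minima of beta variables. Finally, every unbounded pool size permits superpolynomial condition numbers.
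\end{abstract}

\section{Introduction}
A linear model in dimension $d$ becomes identifiable when its $d$th covariate is collected. At that moment the design $X_d$ is square, and its least singular value governs the stability of least squares. For independent $N(0,I_d/d)$ columns, this singular value has order $1/d$.

In a Gaussian bandit, each column is chosen from $K$ fresh candidates by a rule that sees the past. \citet{MB2026} prove that no such rule alters the Marchenko--Pastur law when $\log K=o(d)$. Their comparison applies to regularized inverses. It leaves the unregularized inverse uncontrolled, because its coupling error is of order one while the singular value in question is of order $1/d$. This paper asks whether a bounded number of choices can change that power of $d$.

The answer comes from a competition between two rates. Suppose that $k$ columns remain to be chosen. The lower edge of the nonzero Gram spectrum is of order $(k/d)^2$, so it decreases by a fraction $2/k$ in the next round. An eigenvalue far below the edge decreases by a fraction close to $Z^2/k$, where $Z$ is one Gaussian coordinate of the new column. Selection can raise the mean of $Z^2$ to $m_K$. If $m_K<2$, the edge keeps up with any eigenvalue that the policy pushes downward. If $m_K>2$, one eigenvalue escapes to a smaller polynomial scale. Since $m_2<2<m_3$, three arms are needed.

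A policy that achieves the smaller scale is easy to construct. Most of the work lies in showing that no policy does better, without losing even a logarithmic factor over the $\log d$ scales of $k$. Our argument also retains the leading constant, and so identifies the optimal limiting distribution.

\section{Existing work}
The question connects adaptive designs with the theory of invertibility of random matrices.

\paragraph{Gaussian bandit designs.}
The model is that of \citet{MB2026}. Besides bulk universality, they show that two-arm linear-score policies have an exactly Wishart Gram matrix, which settles our question for that class. Their identity does not extend to general two-arm policies or to three arms. \citet{SZB2026} derive exact Bayes regret from the same bulk comparison. We know of no earlier determination of the least singular value under general causal selection.

\paragraph{Least singular values and smoothed analysis.}
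\citet{Edelman1988} found the Gaussian limit law. For independent entries, \citet{RV2008} obtained the same order and \citet{TV2010} proved universality. \citet{SST2006} show that the bound $\PP(\smin\leq\epsilon/d)\leq C\epsilon$ survives the addition of any deterministic matrix to a Gaussian matrix. Our results show that it survives every causal selection from two candidates, and fails for three. \citet{DMMM2026} study additive perturbations that may depend on the matrix. Adaptive adversaries with bounded conditional density are analyzed in online learning by \citet{HRS2021}.

\paragraph{Selection with and without hindsight.}
The power of a few online choices goes back to \citet{ABKU1999}. With hindsight, \citet{Shmalo2026} determines the exact exponential rate of the least singular value of the worst square submatrix of a proportionally tall Gaussian matrix. \citet{YWS2026} extend that result beyond Gaussian entries. In the causal problem studied here, the scale is polynomial.

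\paragraph{Barrier and drift arguments.}
Moving a barrier while controlling a resolvent potential is the method of \citet{BSS2012}. It was randomized by \citet{SV2013} and made asymptotically sharp by \citet{CT2018}, whose lower-edge theorem concerns independent isotropic vectors and aspect ratios separated from one. We combine this idea with exponential drift estimates in the manner of \citet{Hajek1982}. Our barrier must withstand adaptive anisotropy and stay accurate down to bounded codimension. For this purpose we use a second-order potential of the inverse Gram matrix.

\section{Our contributions}
The results describe the range of conditioning available to a causal selector.
\begin{itemize}
\item \textbf{No improvement on the Gaussian order.} Theorem~\ref{thm:upper} shows that $d\,\smin(X_d)$ is bounded in probability, uniformly over policies with a fixed pool size.
\item \textbf{The exact worst-case scale.} Theorem~\ref{thm:scale} gives matching small-ball bounds in every dimension. Corollary~\ref{cor:threshold} places the transition at three arms for general policies and at six arms for linear scores.
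\item \textbf{The extremal distribution.} For $K\geq3$, Theorem~\ref{thm:law} computes the limit of the optimal probability of every rescaled lower-tail event. A single greedy policy attains all these limits.
\item \textbf{The boundary of polynomial conditioning.} Theorem~\ref{thm:growing} gives the worst-case scale $d^{-(1+o(1))\log K}$ whenever $K\to\infty$.
\end{itemize}
\paragraph{Organization of the paper.}
Section~\ref{sec:setup} contains the definitions. Sections~\ref{sec:main}--\ref{sec:growing} state the results, and Section~\ref{sec:discussion} records their limitations. The proofs occupy Appendices~\ref{app:main}--\ref{app:growing}.

\section{Square Gaussian bandit designs}\label{sec:setup}
We specify the policies and the one parameter through which they affect the exponent.

\begin{defn}[Experiment]
In round $t\leq d$, independent $N(0,I_d/d)$ candidates $x_{t,1},\ldots,x_{t,K}$ are drawn independently of the history $\F_{t-1}$. A policy selects one of them, denoted by $x_t$, using the history, the current candidates and independent randomization. The history may include any feedback that is independent of future candidates. The set of policies is $\Pi_{d,K}$. Put $X_t=[x_1\ \cdots\ x_t]$, and let $\smin(X_t)$ be the smallest of its $t$ singular values.
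\end{defn}

\begin{defn}[Linear-score and greedy policies]
A linear-score policy fixes a unit vector $u_t$ before seeing the current candidates and maximizes $\langle u_t,x_{t,a}\rangle$. These policies, which include Thompson sampling, form the class $\Pi^{\lin}_{d,K}$. The greedy policy is the element of $\Pi_{d,K}$ that minimizes $\smin(X_t)$ in each round.
\end{defn}

\begin{defn}[Directional bound]
A policy has directional bound $m\geq1$ if $\E(d\,x_tx_t\T\mid\F_{t-1})\preceq mI_d$ almost surely for all $t$. For independent standard normal variables $Z_a$, set
\[
m_K=\E\max_{a\leq K}Z_a^2,\qquad m_K^{\lin}=\E\Bigl(\max_{a\leq K}Z_a\Bigr)^2.
\]
\end{defn}
Every policy has directional bound $m_K$, because $\langle u,x_t\rangle^2\leq\max_a\langle u,x_{t,a}\rangle^2$. Every linear-score policy has directional bound $m_K^{\lin}$, by Proposition~5.4 of \citet{MB2026}. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

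\section{Main results}\label{sec:main}
Throughout this section $K$ is fixed.

\begin{thm}[Selection cannot improve the order]\label{thm:upper}
As $L\to\infty$,
\[
\sup_{d\geq1}\ \sup_{\pi\in\Pi_{d,K}}\PP\{\smin(X_d)>L/d\}\longrightarrow0.
\]
\end{thm}

\begin{thm}[Worst-case small-ball probability]\label{thm:scale}
Let $m\geq1$ and $m\neq2$. There is $C=C(K,m)$ such that every policy with directional bound $m$ satisfies, for all $d\geq1$ and $\epsilon>0$,
\begin{equation}\label{eq:frob}
\PP\bigl\{\|X_d^{-1}\|_F\geq\epsilon^{-1}d^{\max\{1,m/2\}}\bigr\}\leq C\epsilon.
\end{equation}
If $(\Pi,m)$ is either $(\Pi_{d,K},m_K)$ or $(\Pi_{d,K}^{\lin},m_K^{\lin})$, then, for all $d\geq2$ and $0<\epsilon\leq1$,
\begin{equation}\label{eq:twosided}
c\epsilon\leq\sup_{\pi\in\Pi}\PP\bigl\{\smin(X_d)\leq\epsilon\,d^{-\max\{1,m/2\}}\bigr\}\leq C\epsilon,
\end{equation}
where $c,C>0$ depend only on $K$.
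\end{thm}

\begin{cor}[Three arms and six arms]\label{cor:threshold}
The sequences $m_K$ and $m_K^{\lin}$ are nondecreasing, and
\[
m_2=1+\frac2\pi<2<1+\frac{2\sqrt3}{\pi}=m_3,\qquad
m_5^{\lin}=1.800\ldots<2<2.021\ldots=m_6^{\lin}.
\]
Hence the condition number of $X_d$ has order $d$ in probability for every sequence of policies if and only if $K\leq2$. The same holds for every sequence of linear-score policies if and only if $K\leq5$.
\end{cor}
For a policy that ignores rewards, $\|X_d^{-1}\|_F^2$ is the conditional mean-square error of least squares with unit noise variance. Three arms can thus raise the order of the interpolation peak from $d^2$ to $d^{2.102\ldots}$.

\section{The extremal limit law}\label{sec:law}
Above the transition, the optimization over policies has an explicit limit.

\begin{defn}[Beta product]\label{def:product}
Let $B_1,B_2,\ldots$ be independent, with $B_k$ distributed as the minimum of $K$ independent $\mathrm{Beta}(k/2,1/2)$ variables. For $K\geq3$, put $p=m_K-1>1$ and
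\[
\Xi_N=N^{m_K}\prod_{k=1}^NB_k,\qquad
\Xi=\lim_{N\to\infty}\Xi_N,\qquad
c_K=\bigl\{\Gamma(2+1/p)\,\Gamma(1-1/p)\bigr\}^{-p}.
\]
\end{defn}
The limit exists almost surely and is positive and finite, by Lemma~\ref{lem:beta}.

\begin{thm}[Optimal distribution]\label{thm:law}
Fix $K\geq3$. For every $x>0$,
\[
\lim_{d\to\infty}\ \sup_{\pi\in\Pi_{d,K}}\PP\bigl\{d^{m_K}\smin(X_d)^2\leq x\bigr\}=\PP(c_K\Xi\leq x).
\]
Under the greedy policy, $d^{m_K}\smin(X_d)^2$ converges in distribution to $c_K\Xi$, and $\smin(X_d)\|X_d^{-1}\|_F\to1$ in probability.
\end{thm}
The constant $c_K$ records the repulsion of the escaping eigenvalue by the bulk during the proportional part of the experiment. The randomness in $\Xi$ comes from the last rounds. The final assertion says that the inverse of the greedy design is asymptotically of rank one.

\section{Unbounded pools destroy polynomial conditioning}\label{sec:growing}
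The bulk tolerates any subexponential pool, whereas polynomial conditioning requires a bounded one.

\begin{thm}[Growing pools]\label{thm:growing}
Let $K=K_d\to\infty$ at any rate, and set $R_d=-\log\smin(X_d)/(\log K_d\,\log d)$. For every $\delta>0$, $\sup_\pi\PP(R_d>1+\delta)\to0$. Under the greedy policy, $R_d\to1$ in probability.
\end{thm}

\section{Discussion}\label{sec:discussion}
The exponent of the least singular value depends on a policy class through a single directional second moment. Below the critical value two, selection affects only constants. Above it, a single eigenvalue can separate from the hard edge by a power of the dimension while the bulk law stays the same.

These are worst-case statements. They guarantee the Gaussian order for Thompson sampling with at most five arms, but do not claim that it is ill conditioned with six. We do not identify the optimal limit law for $K=2$, where the least singular value remains on the scale of its neighbors, or within the linear-score class. The critical value $m=2$, which neither class attains, is also not treated sharply.

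\appendix
\section{Proofs of the main results}\label{app:main}
We first describe the evolution of the inverse Gram matrix and then follow the order of Section~\ref{sec:main}. Constants $c,C$ may change between occurrences and never depend on the dimension, the level or the policy.

\subsection{The inverse recursion}
Say that the experiment is at \emph{level} $k$ when $d-k$ columns have been chosen, so that levels decrease from $d$ to $0$. Write $\E_k$ and $\PP_k$ for conditioning on $\F_{d-k}$. With $Y=\sqrt d\,X_{d-k}$, which has full column rank almost surely, put
\[
H_k=(Y\T Y)^{-1},\qquad T_k=1+\tr H_k,\qquad T_d=1.
\]
Then $\smin(X_d)^{-2}=d\|H_0\|$ and $\|X_d^{-1}\|_F^2=d(T_0-1)$.

For a standardized candidate $g=\sqrt d\,x_{t,a}$, let $\xi=H_k^{1/2}Y\T g$, and let $\rho$ be the squared distance from $g$ to the range of $Y$. Given the past, $\xi$ is standard Gaussian, $\rho\sim\chi_k^2$, and the two are independent. From now on $(\xi,\rho)$ refers to the selected candidate, unless stated otherwise. Block inversion gives
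\begin{equation}\label{eq:rec}
H_{k-1}=\begin{pmatrix}H_k&0\\0&0\end{pmatrix}
+\frac1\rho\begin{pmatrix}H_k^{1/2}\xi\\-1\end{pmatrix}\begin{pmatrix}H_k^{1/2}\xi\\-1\end{pmatrix}\T.
\end{equation}

Let $h_1\geq h_2\geq\cdots$ be the eigenvalues of $H_k$, and let $\xi_i$ be the coordinates of $\xi$ in an eigenbasis. Define
\[
f_0(y)=y,\quad f_1(y)=\frac y{1-y},\quad f_2(y)=\frac y{(1-y)^2},\quad f_3(y)=\frac{y(1+y)}{(1-y)^3},
\]
\[
U_j(z)=z+\sum_if_j(zh_i),\qquad W_j(z)=z+\sum_if_j(zh_i)\xi_i^2.
\]
For $j=1,2$, the operator $z\partial_z$ maps $U_j$ to $U_{j+1}$ and $W_j$ to $W_{j+1}$. By \eqref{eq:rec},
\begin{equation}\label{eq:det}
\det(I-zH_{k-1})=\det(I-zH_k)\{1-W_1(z)/\rho\}.
\end{equation}
Also, if $z>0$, $zh_1<1$ and $W_1(z)<\rho$, then $z\|H_{k-1}\|<1$.

Let $\omega\in\R^{d-j}$ be a unit vector determined at level $j$. For $k\leq j$, pad it with zeros and set $q_k=\omega\T H_k\omega$ and $e_k=H_k^{1/2}\omega/\sqrt{q_k}$. Then
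\begin{equation}\label{eq:row}
q_{k-1}=q_k\Bigl(1+\frac{\langle e_k,\xi\rangle^2}\rho\Bigr),\qquad\text{so that}\qquad q_0\leq q_j\prod_{k=1}^jB_k^{-1}.
\end{equation}
Here $B_k^{-1}$ is the maximum of the parenthesis over the $K$ candidates. Its conditional law does not depend on the past. Thus the $B_k$ are distributed as in Definition~\ref{def:product} and are independent of the history at level $j$.

The conditional law of the selected vector is at most $K$ times that of one candidate, as observed by \citet{MB2026}. We call this \emph{domination}. Suppose that the policy has directional bound $m$, and let $a_i\geq0$ be determined at level $k$. Then
\begin{gather}
\E_k\sum_ia_i\xi_i^2\leq\min\bigl\{m\|a\|_1,\ \|a\|_1+\sqrt{2K}\|a\|_2\bigr\},\label{eq:mean}\\
\PP_k\Bigl\{\Bigl|\sum_ia_i(\xi_i^2-1)\Bigr|>2\|a\|_2\sqrt x+2\|a\|_\infty x\Bigr\}\leq2Ke^{-x}.\label{eq:LM}
\end{gather}
The second bound in \eqref{eq:mean} follows from Cauchy--Schwarz and domination. Inequality \eqref{eq:LM} is Lemma~1 of \citet{LM2000} combined with domination. It applies equally to $\rho-k$, with $k$ unit coefficients. Finally, $\E|1/\chi_k^2-1/k|\leq Ck^{-3/2}$ for $k\geq3$. Hence, for $Q=a_0+\sum_{i\geq1}a_i\xi_i^2$ with $a_0\geq0$,
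\begin{equation}\label{eq:ratio}
\E_k(Q/\rho)\leq k^{-1}\E_kQ+Ck^{-3/2}\sum_{i\geq0}a_i\qquad(k\geq3).
\end{equation}

\begin{lem}[Crude growth]\label{lem:crude}
Let $j\geq1$, and let $T'_k$ denote either $T_k$ or $T_k-q_k$ for $k\leq j$. Then $\E_kT'_{k-1}\leq(1+m/k+Ck^{-3/2})T'_k$ for $k\geq3$, and
\[
\PP_j(T'_0\geq x)\leq C(j^mT'_j/x)^{1/2}\qquad(x>0).
\]
\end{lem}
\begin{proof}
In both cases $T'_{k-1}-T'_k=Q/\rho$, where $Q-1$ is a positive semidefinite form in $\xi$ of trace $T'_k-1$. The first claim follows from \eqref{eq:mean} and \eqref{eq:ratio}. It gives $\E_jT'_2\leq Cj^mT'_j$ for $j\geq2$. Domination and $\E(\chi_2^2)^{-1/2}<\infty$ give $\E_2(T'_1)^{1/2}\leq C(T'_2)^{1/2}$. If $T'_1<x/2$, domination and $\PP(\chi_1^2\leq u)\leq\sqrt u$ give
\[
\PP_1(T'_0\geq x)\leq\PP_1(\rho\leq2Q/x)\leq C(T'_1/x)^{1/2}.
\]
The resulting bound is trivial if $T'_1\geq x/2$. Combining the three estimates proves the lemma.
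\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
At level $k$, put $p_i(z)=zh_i/(1+zh_i)$ and $V_k(z)=z+\sum_ip_i(z)$ for $z\geq0$. This function is concave and increasing, and $V_k(z)/z$ is nonincreasing and at most $T_k$. Replacing $z$ by $-z$ in \eqref{eq:det} and taking a logarithmic derivative gives
\begin{equation}\label{eq:V}
V_{k-1}(z)=V_k(z)+\frac{z+\sum_ip_i(1-p_i)\xi_i^2}{\rho+z+\sum_ip_i\xi_i^2}.
\end{equation}
Define $\zeta_k$ by $V_k(\zeta_k)=\sqrt k$. Take $z=\zeta_kk/(k+1)$ and $J=zV_k'(z)\leq\sqrt k$. Concavity gives $V_k(z)\geq\sqrt k-J/k$.

The coefficient vectors in \eqref{eq:V} have entries at most one and Euclidean norm at most $k^{1/4}$. By \eqref{eq:LM}, for large $k$ and outside an event of conditional probability $C\exp(-k^{1/8})$, the numerator is at least $J-k^{1/3}$ and the denominator is at most $k+2k^{2/3}$. In that case
\[
V_{k-1}(z)\geq\sqrt k\,(1-3k^{-7/6})\geq\sqrt{k-1}.
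\]
Therefore $\zeta_{k-1}\leq z$, and
\[
\frac{\sqrt{k-1}}{\zeta_{k-1}}\geq\frac{V_{k-1}(z)}z\geq(1-3k^{-7/6})\frac{k+1}k\,\frac{\sqrt k}{\zeta_k}.
\]
Since $\zeta_d=\sqrt d$, iteration down to a large level $N<d$ gives $T_1\geq T_N\geq d/(4N)$, with failure probability at most $C\sum_{k>N}\exp(-k^{1/8})$. For $d\leq N$, the bound $T_1\geq d/(4N)$ is trivial.

At level one, let $Q=1+\xi\T H_1\xi$. For a Gaussian $\xi$, the Laplace transform of $Q/T_1$ at $u$ is at most $(1+2u)^{-1/2}$. Domination then gives $\PP_1(Q\leq\delta T_1)\leq C\sqrt\delta$. Consequently,
\begin{equation}\label{eq:Qlower}
\lim_{\delta\downarrow0}\ \sup_{d,\pi}\PP(Q\leq\delta d)=0.
\end{equation}
The theorem follows because $\|H_0\|\geq Q/\rho$ and $\E\rho\leq K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scale}}
Consider deterministic barriers $z_k>0$ and budgets $b_k>0$, and put $v_k=k\log(z_k/z_{k-1})$. At level $k$, write $y_i=z_kh_i$ and $A_k=z_kT_k$, and evaluate $U_j,W_j$ at $z_k$ unless an argument is shown. Call the level \emph{safe} if $y_1<1$ and $U_2\leq b_k$. At a safe level, $A_k\leq U_1\leq U_2\leq U_3$. Set
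\[
\mathcal D_k=\frac{\E_kW_3}{k-U_1}+\frac{3KU_2^2}{(k-U_1)^2}-\frac{(v_k-k^{-1/4})U_3}k.
\]

\begin{lem}[Drift criterion]\label{lem:drift}
Fix $M\geq2$. Suppose that $b_k\leq Mk$, $|b_k-b_{k-1}|\leq M$ and $0\leq v_k\leq M$ for $k_0<k\leq k_1$, where $k_0$ exceeds a constant depending on $K$ and $M$. Call a safe level \emph{regular} if $U_1\leq(1-1/M)k$ and
\begin{equation}\label{eq:criterion}
U_2\leq b_k-k^{7/8}\qquad\text{or}\qquad\mathcal D_k\leq b_{k-1}-b_k.
\end{equation}
Start from a safe level $k_1$ with $U_2\leq b_{k_1}-k_1^{7/8}$. Stop at the first level that is not regular, or at $k_0$. The conditional probability of stopping at an unsafe level is at most $\exp(-k_0^{1/26})$.
\end{lem}
\begin{proof}
Work at a regular level $k$. On $[0,1)$ we have
\[
\frac1{1-y}\leq1+\sqrt{f_2},\quad f_3\leq\frac{2f_2}{1-y},\quad yf_3'\leq\frac{3f_3}{1-y},\quad f_1^2\leq f_2,\quad f_2^2\leq f_1f_3.
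\]
It follows that $U_3\leq Ck^{3/2}$ and that $z\partial_z\log U_3(z)\leq C\sqrt k$ for $z\leq z_k$. Moving the barrier with the matrix held fixed therefore gives
\[
U_2(z_{k-1})\leq U_2-(1-Ck^{-1/2})v_kU_3/k.
\]

Let $\mathcal E$ be the event that $\rho\geq k-k^{2/3}$, $W_1\leq U_1+k^{2/3}$ and $W_3\leq k^{1/8}U_3$. Since $\sum_if_1(y_i)^2\leq Mk$, inequality \eqref{eq:LM} gives $\PP_k(\mathcal E^c)\leq C\exp(-ck^{1/8})$. On $\mathcal E$ we have $\rho-W_1\geq(1-Ck^{-1/3})(k-U_1)>0$, so $z_{k-1}\|H_{k-1}\|<1$.

Applying $-(z\partial_z)^2\log$ to \eqref{eq:det} shows that the new column increases $U_2(z)$ by
\[
\frac{W_3(z)}{\rho-W_1(z)}+\frac{W_2(z)^2}{\{\rho-W_1(z)\}^2},
\]
which is increasing in $z\leq z_k$. On $\mathcal E$, the value of $U_2$ at level $k-1$ is thus at most $U_2+\Delta$, where
\[
\Delta=(1+Ck^{-1/3})\left\{\frac{W_3}{k-U_1}+\frac{W_2^2}{(k-U_1)^2}\right\}\ind_{\mathcal E}-(1-Ck^{-1/2})\frac{v_kU_3}k.
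\]
Cauchy--Schwarz gives $W_2^2\leq W_1W_3$ and $U_2^2\leq U_1U_3$, and domination gives $\E_kW_j^2\leq3KU_j^2$. Hence
\[
|\Delta|\leq C(W_3\ind_{\mathcal E}+U_3)/k\leq Ck^{5/8},\qquad\E_k\Delta^2\leq Ck^{-1/2}U_3.
\]
With $\theta=k^{-5/6}$ we obtain
\[
\log\E_ke^{\theta\Delta}\leq\theta(\E_k\Delta+\theta\E_k\Delta^2)\leq\theta\mathcal D_k,
\]
because the error terms total $O(k^{-4/3}U_3)$ and $\mathcal D_k$ contains the allowance $k^{-5/4}U_3$.

Define $\Psi_k=\exp\{k^{-5/6}(U_2-b_k)\}$ at safe levels and $\Psi_k=1$ otherwise. On $\mathcal E$, whether or not the next level is safe,
\[
\Psi_{k-1}\leq\Psi_k\exp\{\theta(\Delta+b_k-b_{k-1})\}.
\]
Under the first alternative in \eqref{eq:criterion}, the right side is at most $\exp(-k^{1/24}/2)$. Under the second, its conditional mean is at most $\Psi_k$. In either case $\E_k\Psi_{k-1}\leq\Psi_k+\exp(-k^{1/25})$. Sum up to the stopping level and use $\Psi_{k_1}\leq\exp(-k_1^{1/24})$.
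\end{proof}

\begin{lem}[Barriers near the square]\label{lem:barrier}
For a policy with directional bound $m\neq2$, set $b_k=kw_k$ with the following choices.
\begin{enumerate}
\item[(i)] If $m>2$, let $\eta=(m-2)/3$, $w_k=k^{-1/12}+(k/d)^\eta$ and $v_k=m+(14K+2)w_k$.
\item[(ii)] If $m<2$, let $\eta=(2-m)/10$, $w_k=w=\eta/(28K)$ and $v_k=k\log\frac{k+1}{k-1}$.
\end{enumerate}
There are $N_0\geq4$ and $\gamma_0\in(0,1/2)$, depending on $K$ and $m$, with the following property. Let $N_0\leq k_0\leq k_1\leq\gamma_0d$, and let $z_{k_1}>0$ be arbitrary. If level $k_1$ is safe with $U_2\leq b_{k_1}/4$, the conditional probability that some level in $[k_0,k_1]$ is unsafe is at most $2\exp(-k_0^{1/26})$.
\end{lem}
\begin{proof}
Choose the constants so that $w_k\leq1/2$. We need only verify \eqref{eq:criterion} at safe levels with $U_2>b_k-k^{7/8}$. From $U_1\leq U_2\leq kw_k$ and $\E_kW_3\leq KU_3$,
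\[
k\mathcal D_k\leq\E_kW_3-(v_k-k^{-1/4}-14Kw_k)U_3.
\]
For $\kappa\in(0,1)$, let $U_j^{\near}$ be the sum of $f_j(y_i)$ over $y_i>1-\kappa$, and let $U_j^{\far}=U_j-U_j^{\near}$. Then $U_3^{\near}\geq U_2^{\near}/\kappa$, and the remaining coefficients $f_3(y_i)$ are at most $2\kappa^{-3}$. Apply the first bound of \eqref{eq:mean} to the near part and the second to the far part. This gives
\[
\E_kW_3\leq mU_3^{\near}+(1+\eta)U_3^{\far}+K\eta^{-1}\kappa^{-3}.
\]

\textbf{Case (i).} Take $\kappa=w_k/m$. Since $m-1-\eta=1+2\eta$ and $b_k\geq k^{11/12}$, for large $k$,
\begin{align*}
k\mathcal D_k&\leq-w_kU_3^{\near}-(1+2\eta)U_3^{\far}+Ck^{1/4}\\
&\leq-(1+2\eta)U_2+Ck^{1/4}\leq-(1+\eta)b_k\leq k(b_{k-1}-b_k).
\end{align*}
Every safe level is therefore regular, and Lemma~\ref{lem:drift} applies.

\textbf{Case (ii).} Take $\kappa=\eta\leq1/10$. We have $v_k\geq2$, and $f_3\geq2f_2-f_0$ gives $U_3^{\far}\geq2U_2^{\far}-A_k$. For large $k$,
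\[
k\mathcal D_k\leq-9\eta U_3^{\near}-(1-2\eta)U_3^{\far}+C\leq-\tfrac45(2U_2-A_k)+C.
\]
If $A_k\leq wk/2$, this is at most $-wk=k(b_{k-1}-b_k)$, as required.

It remains to control $A_k$. At a safe level, \eqref{eq:LM} gives $W_0\leq A_k+k^{2/3}$ and $\rho\geq k-k^{2/3}$, except with conditional probability $\exp(-k^{1/25})$. When both inequalities hold,
\[
\frac{A_{k-1}}{k-1}=\frac{A_k+W_0/\rho}{k+1}\leq\frac{A_k}k+Ck^{-4/3}.
\]
Initially $A_{k_1}/k_1\leq w/4$. For large $N_0$, the bound $A_k\leq wk/2$ thus persists until the first unsafe level or level $k_0$, except with probability $\exp(-k_0^{1/26})$. Lemma~\ref{lem:drift} completes the proof.
\end{proof}

In case (ii), $z_k$ is proportional to $k(k+1)$. In case (i), summing $v_k/k$ gives
\begin{equation}\label{eq:z}
z_k=z_{k_1}(k/k_1)^m\exp\bigl\{O\bigl(k^{-1/12}+(k_1/d)^\eta\bigr)\bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
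\textbf{Starting the barrier.}
Lemma~\ref{lem:crude} proves \eqref{eq:frob} for bounded $d$, so let $d$ be large and $k_1=\lfloor\gamma_0d\rfloor$. A standard Gaussian $d\times(d-k)$ matrix $Y$ with $d-k\geq2$ satisfies
\[
\PP\{\smin(Y)\leq u\}\leq\{e\sqrt d\,u/(k+1)\}^{k+1};
\]
see \citet{CD2005} and Proposition~A.3 of \citet{HMT2011}. By iterated domination, the law of the selected design is at most $K^d$ times the Gaussian law. Hence, for a large constant $L$, the event $\mathcal G=\{\|H_{k_1}\|\leq L/d\}$ has probability at least $1-e^{-d}$.

Take $z_{k_1}=cd$ with $c$ small. On $\mathcal G$ we have $y_1\leq1/2$ and $U_2\leq4cd(1+L)\leq b_{k_1}/4$, so Lemma~\ref{lem:barrier} applies. With $\alpha=\max\{2,m\}$, its barriers satisfy $1/z_k\leq Cd^{\alpha-1}$ for $k\geq N_0$.

\textbf{The upper bound.}
On $\mathcal G$, let $\tau$ be the largest unsafe level in $[N_0,k_1]$, with $\tau=N_0-1$ if there is none. If $\tau=k$, then level $k+1$ is safe, so $T_{k+1}\leq Ckd^{\alpha-1}$. The event $\{\tau=k\}$ is determined at level $k$. Both parts of Lemma~\ref{lem:crude} and Cauchy--Schwarz give
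\begin{align*}
\PP(T_0\geq x,\ \mathcal G,\ \tau=k)
&\leq Cx^{-1/2}\bigl\{k^m\,\E[T_k;\ \text{level }k+1\text{ safe}]\ \PP(\mathcal G,\tau=k)\bigr\}^{1/2}\\
&\leq C(d^{\alpha-1}/x)^{1/2}k^{(m+1)/2}\exp(-k^{1/26}/2).
\end{align*}
These bounds are summable in $k$. Since $\E T_{k_1}\leq C$, the same argument bounds the contribution of $\mathcal G^c$ by $C(d^me^{-d}/x)^{1/2}$. Taking $x=d^{\alpha-1}/\epsilon^2$ proves \eqref{eq:frob}. The upper bound in \eqref{eq:twosided} follows, since the computation in the next subsection shows that neither $m_K$ nor $m_K^{\lin}$ equals two.

\textbf{The lower bound.}
Choose the first column by any fixed linear score, and use \eqref{eq:row} with $j=d-1$ and $\omega=1$. At later levels, maximize $|\langle e_k,\xi\rangle|$ for the class $\Pi_{d,K}$, or $\langle e_k,\xi\rangle$ for the class $\Pi_{d,K}^{\lin}$. The latter is a linear score in the direction $YH_k^{1/2}e_k$. Under either rule, $\rho\sim\chi_k^2$ is independent of $\xi$ and of the past.

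Suppose that $m<2$. By \eqref{eq:Qlower}, $Q\geq cd$ with probability at least $1/2$. Independently, the final $\rho$ is at most $c\epsilon^2$ with probability at least $c'\epsilon$. On both events, $\|H_0\|\geq d/\epsilon^2$.

Suppose that $m>2$. The ratios $q_{k-1}/q_k$ are independent and distributed as $1+S^2/\chi_k^2$. Here $S$ is the winning score, which is independent of $\chi_k^2$ and satisfies $\E S^2=m$. The logarithms of these ratios have mean $m/k+O(k^{-2})$ and variance $O(k^{-2})$. Also, $\E q_{d-1}^{-1}\leq Kd$. Thus $q_1\geq cd^{m-1}$ with probability at least $1/2$. Independently, $q_0/q_1\geq1/(c\epsilon^2)$ with probability at least $c'\epsilon$. Since $\|H_0\|\geq q_0$, this proves \eqref{eq:twosided}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}
\begin{proof}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Monotonicity of $m_K$ is clear. For $m_K^{\lin}$, note that $\PP(|\max_aZ_a|\leq x)=\Phi(x)^K-\Phi(-x)^K$ is nonincreasing in $K\geq1$. Integration by parts gives
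\[
m_K=1+4K(K-1)\int_0^\infty x\phi(x)^2\{2\Phi(x)-1\}^{K-2}\,dx.
\]
Hence $m_2=1+2/\pi$ and $m_3=1+24\int_0^\infty\phi^3=1+2\sqrt3/\pi$. For $K\geq3$, Proposition~5.4 of \citet{MB2026} states the first equality in
\[
m_K^{\lin}-1=\frac{K(K-1)(K-2)}2\int_\R\phi^3\Phi^{K-3}=\frac{K(K-1)(K-2)}{4\pi\sqrt3}P_{K-3}.
\]
Here $P_j=\E\Phi(Z_1/\sqrt3)^j$ is the orthant probability of $j$ standard normal variables with common correlation $1/4$. The classical values $P_2=\frac14+\frac1{2\pi}\arcsin\frac14$ and $P_3=\frac18+\frac3{4\pi}\arcsin\frac14$ give the stated numbers.

Finally, $X_d$ is a submatrix of the Gaussian matrix of all candidates, so $1-o_\PP(1)\leq\|X_d\|\leq1+\sqrt K+o_\PP(1)$. The claims about condition numbers now follow from Theorems~\ref{thm:upper} and~\ref{thm:scale}.
\end{proof}

\section{Proof of the extremal limit law}\label{app:law}
We treat in turn the limiting product, the proportional part of the experiment, and the remaining levels.

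\subsection{The beta product}
\begin{lem}\label{lem:beta}
For all $K,k\geq1$, in the usual stochastic order,
\[
\frac{\max_aZ_a^2}k\ \leq_{\mathrm{st}}\ -\log B_k\ \leq_{\mathrm{st}}\ \frac{\max_aZ_a^2}{k-1/2}.
\]
For fixed $K$, $\Xi_N$ converges almost surely to a variable in $(0,\infty)$ with a continuous law.
\end{lem}
\begin{proof}
The negative logarithm of a $\mathrm{Beta}(k/2,1/2)$ variable has density proportional to $e^{-ky/2}(1-e^{-y})^{-1/2}$. Its ratios to the densities of $Z_1^2/k$ and $Z_1^2/(k-1/2)$ are proportional to $\{y/(1-e^{-y})\}^{1/2}$ and $\{y/\sinh(y/2)\}^{1/2}$. The first ratio increases and the second decreases. This proves the ordering for $K=1$, and taking maxima preserves it.

It follows that $-\log B_k$ has mean $m_K/k+O(k^{-2})$ and variance $O(k^{-2})$, so $\log\Xi_N$ converges almost surely. The independent factor $B_1$ has a density, which gives continuity of the law.
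\end{proof}

\subsection{The proportional phase}
For the rest of this appendix, $K\geq3$, $m=m_K$ and $p=m-1$. For $0<s<1$, let $\nu_s$ be the measure of mass $s$ with density $\sqrt{4s-(x-1-s)^2}/(2\pi x)$ on $[(1-\sqrt s)^2,(1+\sqrt s)^2]$. For $0\leq z<(1-\sqrt s)^2$, put
\[
D(s,z)=1-s-z-\int\frac z{x-z}\,d\nu_s(x).
\]
This function is strictly decreasing in $z$. The Marchenko--Pastur transform identity \citep{BS2010} says that it is the larger root of
\begin{equation}\label{eq:quadratic}
D^2-(1-s-z)D+sz=0.
\end{equation}
In particular, $D>0$ and $\int x^{-1}d\nu_s=s/(1-s)$.

Define a curve $\ell$ on $(0,1)$, with parameter $r\in(0,\infty)$, by
\[
s=\int_0^1(1+ru^{-p})^{-2}\,du,\qquad\ell(s)=r\Bigl(\frac1{1+r}-s\Bigr).
\]

\begin{lem}\label{lem:curve}
We have $0<\ell(s)<(1-\sqrt s)^2$, $\ell(0+)=1$ and
\[
-\frac{\ell'(s)}{\ell(s)}=\frac m{D(s,\ell(s))},\qquad
\lim_{\epsilon\downarrow0}\epsilon^{-m}\ell(1-\epsilon)=c_K.
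\]
\end{lem}
\begin{proof}
The map $r\mapsto s$ decreases from one to zero and satisfies $s<(1+r)^{-2}$. This gives $\ell(0+)=1$. At $z=\ell$, the roots of \eqref{eq:quadratic} are $\ell/r>sr>0$. Thus $1-s-\ell>2\sqrt{s\ell}$, which means that $\ell<(1-\sqrt s)^2$, and $D(s,\ell)=\ell/r$. Integration by parts gives $pr\,ds/dr=s-(1+r)^{-2}$. Therefore
\[
d\ell=\{(1+r)^{-2}-s\}\,dr-r\,ds=-mr\,ds,
\]
which is the differential equation. As $r\downarrow0$, the substitution $u=r^{1/p}v$ gives
\[
r^{-1/p}(1-s)\to\int_0^\infty\{1-(1+v^{-p})^{-2}\}\,dv
=\int_0^12t\Bigl(\frac t{1-t}\Bigr)^{1/p}dt=c_K^{-1/p}.
\]
Since $p>1$, we have $r=o(1-s)$, and hence $\ell\sim r(1-s)\sim c_K(1-s)^m$.
\end{proof}

Write $\Lambda_k=1/(d\|H_k\|)=\smin(X_{d-k})^2$.

\begin{lem}\label{lem:prop}
Fix $\epsilon\in(0,1)$ and let $n=\lfloor\epsilon d\rfloor$. For every sequence of policies, $\Lambda_n\geq\ell(1-\epsilon)-o_\PP(1)$ and $T_n\to1/\epsilon$ in probability. Under the greedy policy, $\Lambda_n\to\ell(1-\epsilon)$ in probability, and $\Lambda_{k-1}\leq\Lambda_kB_k$ for all $1\leq k<d$, with $(B_k)$ distributed as in Definition~\ref{def:product}.
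\end{lem}
\begin{proof}
Fix a small $s_0>0$. Consider the levels from $\lfloor(1-s_0)d\rfloor$ down to $n$, and write $s=1-k/d$ and $\lambda_i=1/(dh_i)$. Theorem~5.2 of \citet{MB2026} states that the empirical spectral law of $X_tX_t\T$ converges to $(1-s)\delta_0+\nu_s$ in expected Wasserstein distance when $t/d\to s$, uniformly over policies. One additional column changes the empirical distribution function by at most $1/d$. A finite grid therefore gives a deterministic sequence $\delta_d\to0$ such that, with probability tending to one, $d^{-1}\sum_i\delta_{\lambda_i}$ is within $\delta_d$ of $\nu_s$ in bounded-Lipschitz distance at all these levels. Call a level with this property \emph{typical}.

\textbf{Arbitrary policies.}
Fix $\delta\in(0,1)$. Set $z_k=(1-\delta)d\,\ell(s)$ and $b_k=bd$, where $b=3+4/\delta^2$. At the initial level, the design is a column submatrix of the Gaussian matrix of all candidates seen so far. The least singular value of that matrix tends to $1-\sqrt{Ks_0}$ \citep{BS2010}. If $s_0$ is small, then with probability tending to one the initial level has $y_1\leq1-\delta/2$ and $U_2\leq(b-2)d$.

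We claim that, for large $d$, every safe and typical level is regular. Since $\sum_if_1(y_i)^2\leq bd$, truncating $f_1$ at height $L$ changes $U_1/d$ by at most $b/L$. Typicality thus gives, uniformly,
\[
(k-U_1)/d=D(s,(1-\delta)\ell(s))+o(1),
\]
and the right side is bounded away from zero.

Suppose also that $U_2>bd-k^{7/8}$. For fixed $L$, typicality gives
\[
z_k+\sum_i\min\{f_2(y_i),L\}\leq\{1+\delta^{-2}+o(1)\}d.
\]
The terms with $f_2(y_i)>L$ consequently sum to at least $d/2$. Since $f_3\geq f_2^{3/2}$, we get $U_3\geq\sqrt L\,d/2$. As $L$ is arbitrary, $U_3/d\to\infty$ uniformly over such levels. By \eqref{eq:mean} and Lemma~\ref{lem:curve},
\[
\mathcal D_k\leq\frac{U_3}d\left\{\frac m{D(s,(1-\delta)\ell(s))}-\frac m{D(s,\ell(s))}+o(1)\right\}+O(1).
\]
The expression in braces is negative and bounded away from zero. Thus $\mathcal D_k\leq0$, which proves the claim.

By Lemma~\ref{lem:drift}, level $n$ is safe with probability tending to one. As $\delta$ is arbitrary, this is the lower bound on $\Lambda_n$. That bound and typicality give $\tr H_n=d^{-1}\sum_i\lambda_i^{-1}\to(1-\epsilon)/\epsilon$.

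\textbf{The greedy policy.}
In this part, let $(\xi,\rho)$ belong to the candidate that maximizes $\xi_1^2/\rho$. Let $\Lambda^*$ be the squared least singular value it would produce, so that $\Lambda_{k-1}\leq\Lambda^*<\Lambda_k$ almost surely. By \eqref{eq:det}, $W_1(d\Lambda^*)=\rho$. With $R(z)=z+\sum_{i\geq2}f_1(zh_i)\xi_i^2$, this equation reads
\begin{equation}\label{eq:secular}
\frac{\Lambda_k}{\Lambda^*}=1+\frac{\xi_1^2}{\rho-R(d\Lambda^*)},\qquad0<\rho-R(d\Lambda^*)\leq\rho.
\end{equation}
Dropping $R$ proves $\Lambda_{k-1}\leq\Lambda_kB_k$. This step is valid for every $K$.

Choose $L$ larger than $f_1(\ell(s)/x)$ for all relevant $s$ and all $x$ in the support of $\nu_s$. If $\Lambda_{k-1}>\ell(s)$, monotonicity of $R$ gives
\[
R(d\Lambda^*)\geq d\,\ell(s)+\sum_{i\geq2}\min\{f_1(\ell(s)/\lambda_i),L\}\,\xi_i^2.
\]
Use typicality, \eqref{eq:LM} and a union bound. With probability tending to one, all such levels satisfy $\xi_1^2\leq\log^2d$ and $\rho-R(d\Lambda^*)\leq d\{D(s,\ell(s))+o(1)\}$. Hence
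\begin{equation}\label{eq:descent}
\log\frac{\Lambda_k}{\Lambda_{k-1}}\geq(1-o(1))\frac{\xi_1^2}{d\,D(s,\ell(s))}\qquad\text{whenever }\Lambda_{k-1}>\ell(s).
\end{equation}

The variables $\xi_1^2$ are independent across levels and have bounded variance. Their means tend to $m$, because $\rho/k\to1$ for every candidate. By Kolmogorov's maximal inequality and Lemma~\ref{lem:curve}, the sum of the right side of \eqref{eq:descent} over any interval of levels equals the decrease of $\log\ell$ over that interval, up to a uniform $o_\PP(1)$.

Sum over the steps that follow the last one with $\Lambda_{k-1}\leq\ell(s)$. If there is no such step, sum from the initial level, where $\Lambda_k\leq\|x_1\|^2=1+o_\PP(1)$. In both cases $\Lambda_n\leq\ell(1-\epsilon)/\ell(s_0)+o_\PP(1)$. Letting $s_0\downarrow0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
\begin{proof}
We first show that every sequence of policies satisfies
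\begin{equation}\label{eq:goal}
\limsup_{d\to\infty}\PP\bigl\{d^m\|X_d^{-1}\|_F^{-2}\leq x\bigr\}\leq\PP(c_K\Xi\leq x).
\end{equation}

\textbf{A sharp barrier.}
Fix $\delta\in(0,1)$. Use Lemma~\ref{lem:barrier}(i) with $k_1=\lfloor\epsilon d\rfloor$ and $z_{k_1}=(1-\delta)d\,\ell(1-\epsilon)$. By Lemmas~\ref{lem:curve} and~\ref{lem:prop}, with probability tending to one, level $k_1$ satisfies
\[
y_1\leq1-\delta/2,\qquad U_2\leq4\delta^{-2}z_{k_1}T_{k_1}\leq C\delta^{-2}d\,\epsilon^{1+3\eta}.
\]
For small $\epsilon$ and large $d$, this is at most $b_{k_1}/4$. Let $\mathcal S_k$ be the event that this initial condition holds and that all levels in $[k,k_1]$ are safe. Then $\PP(\mathcal S_k^c)\leq2\exp(-k^{1/26})+o(1)$ for $k\geq N_0$.

\textbf{A bounded trace.}
We have $A_{k-1}=e^{-v_k/k}(A_k+W_0/\rho)$ and $v_k\geq m$. Inequality \eqref{eq:ratio} therefore gives
\begin{equation}\label{eq:Adrift}
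\E_kA_{k-1}\leq(1+Ck^{-3/2})A_k+k^{-1}(\E_kW_0-mA_k).
\end{equation}
On $\mathcal S_k$ every $y_i$ is below one, so \eqref{eq:mean} gives $\E_kW_0\leq A_k+\sqrt{2KA_k}\leq(1+\eta)A_k+C$. Put $\bar A_k=\E[A_k;\mathcal S_k]$. Since $\mathcal S_{k-1}\subset\mathcal S_k$, for large $k$,
\[
\bar A_{k-1}\leq\{1-(1+\eta)/k\}\bar A_k+C/k.
\]
As $\bar A_{k_1}\leq k_1$, it follows that $\bar A_k\leq C+Ck_1(k/k_1)^{1+\eta}$. Fix a large integer $N$. For all large $d$, we then have $\bar A_k\leq C$ on $[N,N^2]$, where $C$ depends only on $K$.

\textbf{Reduction to one direction.}
Let $2m'$ be the expected maximum of $K$ independent $\chi_2^2$ variables. Then $1\leq m'<m$. The second inequality is strict because two squared coordinates are maximized by different candidates with positive probability. Averaging over pairs of coordinates gives $\E_k\sum_{i\leq j}\xi_i^2\leq jm'$ for $j\geq2$. Summation by parts in the decreasing sequence $(y_i)$ now yields
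\[
\E_kW_0\leq mA_k-(m-m')(A_k-y_1).
\]
Insert this in \eqref{eq:Adrift} and sum over levels to obtain
\[
\sum_{N<k\leq N^2}k^{-1}\,\E\bigl[z_k(T_k-\|H_k\|);\mathcal S_k\bigr]\leq C.
\]
Thus there is a deterministic level $j\in(N,N^2]$, depending on $d$ and the policy, at which the expectation is at most $C/\log N$.

\textbf{The last levels.}
Let $\omega$ be a leading eigenvector of $H_j$. On $\mathcal S_j$, \eqref{eq:row} gives $z_jj^{-m}q_0\leq1/\Xi_j$. Lemma~\ref{lem:crude}, applied to $T_k-q_k$, gives
\[
\PP\{z_jj^{-m}(T_0-q_0)\geq\delta,\ \mathcal S_j\}\leq C(\delta\log N)^{-1/2}.
\]
Hence $z_jj^{-m}T_0\leq\Xi_j^{-1}+\delta$ outside an event whose probability vanishes as $d\to\infty$ and then $N\to\infty$. By \eqref{eq:z},
\[
z_jj^{-m}=(1-\delta)\,d^{1-m}\epsilon^{-m}\ell(1-\epsilon)\exp\{O(N^{-1/12}+\epsilon^\eta)+o(1)\}.
\]
Recall that $\|X_d^{-1}\|_F^2\leq dT_0$. Let $d\to\infty$, $N\to\infty$, $\epsilon\downarrow0$ and $\delta\downarrow0$, in this order. Lemmas~\ref{lem:beta} and~\ref{lem:curve} give \eqref{eq:goal}.

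\textbf{Attainment.}
Under the greedy policy, Lemma~\ref{lem:prop} gives
\[
d^m\smin(X_d)^2\leq\{\epsilon^{-m}\ell(1-\epsilon)+o_\PP(1)\}\,\Xi_{\lfloor\epsilon d\rfloor}.
\]
Let $d\to\infty$ and then $\epsilon\downarrow0$. Since $\Xi$ has a continuous law,
\[
\liminf_{d\to\infty}\PP\{d^m\smin(X_d)^2\leq x\}\geq\PP(c_K\Xi\leq x).
\]
Every policy satisfies $d^m\|X_d^{-1}\|_F^{-2}\leq d^m\smin(X_d)^2$. Together with \eqref{eq:goal}, this proves the limit of the supremum. It also shows that, under the greedy policy, these two ordered variables have the same limit law on $(0,\infty)$. Their ratio therefore tends to one in probability.
\end{proof}

\section{Proof of Theorem~\ref{thm:growing}}\label{app:growing}
\begin{proof}
Constants in this proof do not depend on $K$. Fix $a\in(0,1/2)$. Lemma~\ref{lem:beta} and Jensen's inequality give
\[
\E B_k^{-a/2}\leq\bigl(\E e^{a\max_iZ_i^2}\bigr)^{1/(2k-1)}\leq\bigl(K/\sqrt{1-2a}\bigr)^{1/(2k-1)}.
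\]
By \eqref{eq:rec}, each diagonal entry of the inverse Gram matrix is created with value $1/\rho$, and domination gives $\E\rho^{-a/2}\leq CK$. The entry then evolves according to \eqref{eq:row}. Subadditivity of $x^{a/2}$ yields
\[
\E(\tr H_0)^{a/2}\leq CKd\,\bigl(K/\sqrt{1-2a}\bigr)^{\frac12\log d+C}.
\]
Both $K$ and $d$ diverge, so the logarithm of the right side is $(\frac12+o(1))\log K\log d$. Markov's inequality gives $R_d\leq1/(2a)+o_\PP(1)$, uniformly over policies. Let $a\uparrow1/2$.

Under the greedy policy, \eqref{eq:secular} gives $\smin(X_d)^2\leq\|x_1\|^2\prod_{k<d}B_k$. The first column is the shortest candidate, so $\|x_1\|^2=O_\PP(1)$. By Lemma~\ref{lem:beta}, $-\sum_{k<d}\log B_k$ stochastically dominates a sum of independent variables with total mean $m_K\sum_{k<d}k^{-1}$ and total variance $O(\log^2K)$. Since $m_K\sim2\log K$, Chebyshev's inequality gives $R_d\geq1-o_\PP(1)$.
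\end{proof}

\end{document}
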